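\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{The Maximal Entropy of the Occupancy Counts\\ in the Multinomial Allocation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ balls fall independently into $N$ boxes with probabilities $q_1,\ldots,q_N$. We ask how large the Shannon entropy of the vector of occupancy counts can be. We show that its supremum over all $N$ and all box probabilities equals $2a\sqrt n-(b+o(1))\,n^{1/4}\sqrt{\log n}$ as $n\to\infty$, with explicit constants $2a\approx2.34$ and $b\approx0.21$. The first term comes from the means of the counts and the second from their covariances. We also express the entropy of an arbitrary allocation through the load of a random box, up to an error $O(n^{1/3}\log n\,\log(nN))$.
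\end{abstract}

\section{Introduction}

In the multinomial allocation model \cite{KSC}, each of $n$ balls independently chooses one of $N$ boxes, box $k$ having probability $q_k>0$. If the labels of the balls and boxes are erased, what remains is the list of occupancy counts $\hat N_r$, where $\hat N_r$ is the number of boxes holding exactly $r$ balls. The same information is carried by the random distribution
\[
\hat q=(\hat q_0,\ldots,\hat q_n),\qquad \hat q_r=\hat N_r/N .
\]

Sagitov \cite{S} describes the first two moments of $\hat q$ by means of the \textit{random box load} $\xi=nq_X$, where $X$ is uniform on $\{1,\ldots,N\}$. Write $\alpha=n/N$ for the mean of $\xi$, $\beta$ for its largest value, and $p_r(x)=x^re^{-x}/r!$. His starting point is the following form of a classical theorem.

\begin{theoremA}[\cite{KSC,S}]
Let $n\to\infty$ with $\alpha$ and $\beta$ bounded away from $0$ and $\infty$ (the central region). For fixed $r$ and $t$,
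\begin{align*}
\rE[\hat q_r]&=\rE[p_r(\xi)]+O(n^{-1}),\\
N\,\rC[\hat q_r,\hat q_t]&=1_{\{r=t\}}\rE[p_r(\xi)]-\rE[p_r(\xi)p_t(\xi)]
-\alpha^{-1}\rE[p_r(\xi)(\xi-r)]\,\rE[p_t(\xi)(\xi-t)]+O(n^{-1}).
\end{align*}
\end{theoremA}

The remainders are bounded in \cite{S} also outside the central region. Once the law of $\xi$ is allowed to vary freely, one may ask which law makes the whole of $\hat q$ least predictable, and how much the correlations $\rE[p_r(\xi)p_t(\xi)]$ reduce its randomness. We therefore study
\[
H_n:=\sup_{N,\,q_1,\ldots,q_N}H(\hat q),
\]
where $H$ is the Shannon entropy in natural units.

The values of $\hat q$ correspond to partitions of $n$, so the Hardy--Ramanujan formula \cite{HR} gives $H_n\le(\pi\sqrt{2/3}+o(1))\sqrt n$. The closest earlier work is that of Hao and Orlitsky \cite{HO}. They call $H(\hat q)$ the profile entropy, relate it to distribution estimation and compression, and evaluate it up to logarithmic factors. To our knowledge, the leading constant of $H_n$ has not been determined. In the next section we give this constant, together with the second term of the expansion.

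Several tools are borrowed. The Poisson law maximizes entropy among sums of independent indicators \cite{Ha}, and interpolation by thinning is a known way of studying such questions \cite{J}. Our proof of Lemma~\ref{Lper} follows the permanent method of Han and Niles-Weed \cite{HN}. Determinants related to our second term occur in McCullagh's approximation of permanents \cite{M}. The bounds of \cite{HN} concern the $\chi^2$ divergence and do not give the constant needed here. For that we prove a variance inequality, Lemma~\ref{Lthin}.

\section{Main results}

Let $h(x)=-\sum_{j\ge0}p_j(x)\log p_j(x)$ be the entropy of the Poisson law with mean $x$.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for all $n\ge2$, $N\ge1$ and $q_1,\ldots,q_N$,
\[
-Cn^{1/3}\log n\,\log(nN)\le H(\hat q)-\sum_{r=1}^n h\bigl(N\,\rE[p_r(\xi)]\bigr)\le Cn^{1/3}\log^2n .
\]
\end{theorem}

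The derivative $h'$ is a decreasing bijection of $(0,\infty)$; see Lemma~\ref{Lh}. Let $m$ be its inverse, and put
\[
a^2:=\frac12\int_0^\infty h'(x)^2\,dx=\int_0^\infty y\,m(y)\,dy,\qquad
\gamma:=\frac12\sum_{j\ge2}\frac1{j\sqrt{4\pi j}}=\frac{\zeta(3/2)-1}{4\sqrt\pi},
\]
with $a>0$.

\begin{theorem}\label{T2}
As $n\to\infty$,
\[
H_n=2a\sqrt n-\Bigl(\frac{\zeta(3/2)-1}{4\sqrt{\pi a}}+o(1)\Bigr)n^{1/4}\sqrt{\log n}.
\]
\end{theorem}

Since $m(y)<(e^y-1)^{-1}$, we have $2a<\pi\sqrt{2/3}\approx2.57$, so the bound obtained by counting partitions is not asymptotically sharp. Numerical integration gives $2a\approx2.34$ and $b:=\gamma/\sqrt a\approx0.21$. The proof gives no rate for the term $o(1)$.

The allocations of nearly maximal entropy lie far from the central region, and their size-biased loads have a common limit law.

\begin{corollary}\label{C1}
If a sequence of allocations satisfies $H(\hat q)/\sqrt n\to2a$, then for every $x>0$,
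\[
\alpha^{-1}\rE\bigl[\xi\,1_{\{\xi\le x\sqrt n\}}\bigr]\to\int_0^x y\,m(ay)\,dy .
\]
\end{corollary}

\noindent\textbf{Example.}
Let $q_k$ be proportional to $N+1-k$, where $N\sim\sqrt{2xn}$ and $x>0$ is fixed. The loads are equally spaced, with density tending to $x$, up to $\beta\sim\sqrt{2n/x}$. Comparison with an integral shows that the numbers $N\rE[p_r(\xi)]$ are bounded, and tend to $x$ when $r\to\infty$ with $\sqrt r\le\sqrt\beta-\log n$. The terms with $\sqrt r>\sqrt\beta+\log n$ are negligible by \eqref{far} below. Theorem~\ref{T1} then gives $H(\hat q)\sim h(x)\sqrt{2n/x}$, which for $x=1$ is about $1.85\sqrt n$.

\section{Auxiliary results}

We assume that $n$ is large, and write $c,C$ for positive constants that may change from line to line. A quantity is \textit{negligible} if it is $O(n^{-j})$ for every $j$, uniformly in the allocation.

Let $\nu_k$ be the number of balls in box $k$; its possible values are called \textit{levels}. In the \textit{Poisson model} with loads $\lambda_k>0$, where $\sum_k\lambda_k\le n$, the $\nu_k$ are independent Poisson variables with means $\lambda_k$. Expectation in this model is denoted by $\rE^\circ$. For $\lambda_k=nq_k$, conditioning on $\sum_k\nu_k=n$ gives the multinomial model, and this event has probability $p_n(n)\ge cn^{-1/2}$. Put
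\[
P_k(r)=p_r(\lambda_k),\qquad \mu_r=\sum_kP_k(r),\qquad \pi_r(k)=\frac{P_k(r)}{\mu_r},\qquad
K_{ik}=\sum_{r\ge0}\frac{P_i(r)P_k(r)}{\mu_r}.
\]
Then $\sum_r r\mu_r=\sum_k\lambda_k$, and $\mu_r=N\rE[p_r(\xi)]$ when $\lambda_k=nq_k$. The matrix $K$ is positive semidefinite and doubly stochastic, so $0\le K\le I$.

Let $\sP^\circ$ be the law of $\Phi=(\hat N_0,\hat N_1,\ldots)$ in the Poisson model. Let $\sQ$ be the law of independent Poisson variables with means $\mu_0,\mu_1,\ldots$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

From $\lambda-r-r\log(\lambda/r)\ge(\sqrt\lambda-\sqrt r)^2$ and Stirling's formula,
\begin{equation}\label{tail}
p_r(\lambda)\le\bar p_r\,e^{-(\sqrt\lambda-\sqrt r)^2},\qquad \bar p_r:=p_r(r)\le\min(1,r^{-1/2}).
\end{equation}
Call box $k$ and level $r$ \textit{close} if $|\sqrt{\lambda_k}-\sqrt r|\le\log n$. Since $rp_r(\lambda)=\lambda p_{r-1}(\lambda)$, it follows from \eqref{tail} that
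\begin{equation}\label{far}
\sum_{(k,r)\text{ not close}}rP_k(r)\quad\text{is negligible.}
\end{equation}

\begin{lemma}\label{Lh}
The function $h'$ is a decreasing bijection of $(0,\infty)$, and
\[
e^{-y}\le m(y)<(e^y-1)^{-1},\qquad |(\log m)'(y)|\le C(1+1/y).
\]
For $0<\kappa<1/2$ and $r\ge1$, define
\[
m_r=m(\kappa r),\qquad \psi(y)=\int_y^\infty m(u)\,du,\qquad \Delta_r(x)=\psi(\kappa r)+\kappa rx-h(x).
\]
Then
\begin{equation}\label{psi}
a^2/\kappa-C\log(1/\kappa)\le\sum_{r\ge1}\psi(\kappa r)\le a^2/\kappa .
\end{equation}
With $\theta=|x/m_r-1|$, we have
\begin{equation}\label{Delta}
\Delta_r(x)\ge c\min(1,m_r)\min(\theta,\theta^2),\qquad\text{and}\qquad
\Delta_r(x)\le C\min(1,m_r)\,\theta^2\ \text{ if }\theta\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be Poisson with mean $x$, and let $U=1/(Z+1)$, so that $\rE U=(1-e^{-x})/x$. Differentiating $h(x)=x-x\log x+\rE\log Z!$ gives
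\[
h'(x)=-\rE\log(xU),\qquad -h''(x)=e^{-x}/x+\rE[U-\log(1+U)].
\]
By Jensen's inequality, $-\log(1-e^{-x})\le h'(x)<\log(1+1/x)$. Also $(1+x)^{-2}\le\rE U^2\le\min(1,2x^{-2})$, whence
\begin{equation}\label{h2}
\frac{c}{x(1+x)}\le-h''(x)\le\frac{C}{x(1+x)} .
\end{equation}
These facts give the statements about $h'$ and $m$.

The function $\psi$ decreases, has integral $a^2$, and satisfies $\psi(y)\le-\log(1-e^{-y})$. This gives \eqref{psi}. Finally, $\psi(y)=\max_x(h(x)-xy)$, so $\Delta_r$ is convex with minimum value $0$ at $m_r$. Taylor's formula and \eqref{h2} give \eqref{Delta} for $\theta\le1/2$, and convexity extends the lower bound to all $\theta$.
\end{proof}

\begin{lemma}\label{Lcross}
In the Poisson model,
\[
\sum_{r\ge0}\bigl|h(\mu_r)+\rE^\circ\log p_{\hat N_r}(\mu_r)\bigr|\le Cn^{1/4}.
\]
\end{lemma}

\begin{proof}
The $r$th term is $|\rE\log Z!-\rE^\circ\log\hat N_r!|$, where $Z$ is Poisson with mean $\mu_r$. Replace the independent indicators that make up $\hat N_r$, one at a time, by Poisson variables with the same means. The second forward difference of $\log j!$ lies in $[0,1/(j+1)]$. Hence the $k$th replacement changes the expectation by at most $\frac12P_k(r)^2\,\rE[1/(V+1)]$, where $V$ is the sum of the other terms. Since $\rE V\ge\mu_r-1$,
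\[
\rE\frac1{V+1}=\int_0^1\rE z^V\,dz\le\int_0^1e^{-(1-z)\rE V}dz\le\frac3{1+\mu_r}.
\]
So the $r$th term is at most $\frac32\bar p_r\min(1,\mu_r)$. Now split the sum at $r=\sqrt n$ and use $\sum r\mu_r\le n$.
\end{proof}

For a multinomial allocation and $R\subset\{1,\ldots,n\}$, let $\omega(R)$ be the total probability $\sum q_k$ of the boxes close to some level in $R$. Put
\[
\tilde\mu_r=\mu_r+n^{-2},\qquad G_R=-\sum_{r\in R}\log p_{\hat N_r}(\tilde\mu_r),
\]
and let $\tilde\sQ$ be the law of independent Poisson variables with means $\tilde\mu_1,\ldots,\tilde\mu_n$.

\begin{lemma}\label{Ldep}
Assume that $\omega(R)\le1/2$.

\textup{(a)} Let $F\ge0$ be a function of $(\hat N_r)_{r\in R}$ bounded by a fixed power of $n+\sum_{r\in R}\hat N_r$. Then $\rE F\le C\,\rE^\circ F+o(1)$. If $\omega(R)\to0$, then $C$ can be replaced by $1+o(1)$.

\textup{(b)} We have $\bigl|\rE G_R-\sum_{r\in R}h(\mu_r)\bigr|\le Cn^{1/4}$.
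\end{lemma}

\begin{proof}
(a) By \eqref{far}, in both models the probability that some box occupies a level $r\ge1$ not close to it is negligible. By the Cauchy--Schwarz inequality, we may therefore compute $F$ from the boxes close to $R$ alone, at a negligible cost. The multinomial law of the contents of these boxes has a density with respect to their Poisson law, bounded by
\[
\max_jp_j\bigl(n-n\omega(R)\bigr)/p_n(n)=(1+o(1))(1-\omega(R))^{-1/2}.
\]

(b) Replacing $\mu_r$ by $\tilde\mu_r$ changes $\rE^\circ\log p_{\hat N_r}(\mu_r)$ by at most $n^{-2}$. So Lemma~\ref{Lcross} gives the claim with $\rE^\circ$ in place of $\rE$. By (a) with $F=|G_R-\rE^\circ G_R|$, it remains to show that $\rV^\circ G_R\le C\sqrt n$.

Deleting a box at level $r\in R$ changes $G_R$ by $-\log(\hat N_r/\tilde\mu_r)$. The Efron--Stein inequality \cite{ES} therefore gives
\[
\rV^\circ G_R\le\sum_{r\in R}\rE^\circ\bigl[\hat N_r\log^2(\hat N_r/\tilde\mu_r)\bigr]\le C\sum_{r=1}^n\min(1,\tilde\mu_r^{2/3}).
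\]
In the last step we used $j\log^2(j/x)\le(j-x)^2/x$ for $x\ge1$, and $j\log^2(j/x)\le Cj^2x^{-1/3}$ for $x<1$ and integer $j\ge0$. By H\"older's inequality, the last sum is at most
\[
\sqrt n+\Bigl(\sum_{r\le n}r\tilde\mu_r\Bigr)^{2/3}\Bigl(\sum_{r>\sqrt n}r^{-2}\Bigr)^{1/3}\le C\sqrt n .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lwin}
Let $z\ge0$ and $R\subset\{1\le r\le n:|\sqrt r-z|\le3\log n\}$. If $(Y_r)_{r\in R}$ are non-negative integer random variables with $\sum r\,\rE Y_r\le n$, then $\sum_{r\in R}H(Y_r)\le Cn^{1/3}\log^2n$.
\end{lemma}

\begin{proof}
Comparison with geometric laws gives both $H(Y_r)\le1+\log(1+n)$ and $H(Y_r)\le\rE Y_r\log n+2/n$. If $z\le n^{1/3}$, use the first bound and $|R|\le Cn^{1/3}\log n$. Otherwise use the second bound and $\sum_R\rE Y_r\le2n^{1/3}$.
\end{proof}

\begin{lemma}\label{Lper}
The multinomial law $\sP$ of $\Phi$ satisfies $D(\sP\|\sQ)\le Cn^{1/3}\log(nN)$.
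\end{lemma}

\begin{proof}
At the value of $\Phi$ produced by $\nu_1,\ldots,\nu_N$, the density $\mathcal L=d\sP^\circ/d\sQ$ equals $e^N\per(P_i(\nu_k)/\mu_{\nu_k})_{i,k}$. Hence $\rE^\circ\mathcal L=e^N\per K$. Since $d\sP/d\sP^\circ\le1/p_n(n)$, Jensen's inequality gives
\[
D(\sP\|\sQ)\le-2\log p_n(n)+\log(e^N\per K).
\]
Let $z$ be a circular complex Gaussian vector with covariance $K$, and let $s=N/(N+1)$. By Wick's formula and the inequality of arithmetic and geometric means,
\[
\per K=\rE\prod_k|z_k|^2\le\frac{\rE\|z\|^{2N}}{N^N}\le\frac{N!\,\rE e^{s\|z\|^2}}{(sN)^N}
=\frac{N!}{(sN)^N\det(I-sK)}\le\frac{eN!}{N^N}(N+1)^{\tr K}.
\]
Finally, $\tr K\le\sum_r\min(\bar p_r,\mu_r)\le Cn^{1/3}$, by splitting the sum at $r=n^{2/3}$.
\end{proof}

The last two lemmas produce the constant $\gamma$, one from each side. Let $g(u)=(4\pi)^{-1/2}e^{-u^2/4}$. For positive integers $L$ and $J$, divide $[0,L)$ into intervals $I_1,\ldots,I_{LJ}$ of length $1/J$, and define
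\[
\Gamma_{ij}=J\int_{I_i}\int_{I_j}g(u-v)\,du\,dv,\qquad
\gamma_{L,J}=-\tfrac12\bigl(\log\det(I-\Gamma)+\tr\Gamma\bigr)=\frac12\sum_{j\ge2}\frac{\tr\Gamma^j}{j}.
\]
The eigenvalues of $\Gamma$ lie in $[0,1)$, because $g$ has Fourier transform $e^{-t^2}$. As $J\to\infty$, $\tr\Gamma^j$ tends to the integral of $g(u_1-u_2)\cdots g(u_j-u_1)$ over $[0,L]^j$. After division by $L$, this integral tends to $g^{*j}(0)=(4\pi j)^{-1/2}$ as $L\to\infty$. By Fatou's lemma,
\begin{equation}\label{gam}
\sup_{L,J}\gamma_{L,J}/L\ge\gamma .
\end{equation}

\begin{lemma}\label{Lblock}
Fix $L$ and $J$. Consider a sequence of Poisson models, and numbers $x\to\infty$, $M\to\infty$, such that the block $B=\{r:x\le r<x+L\sqrt x\}\subset\{1,\ldots,n\}$ satisfies
\begin{equation}\label{flat}
\sum_{r\in B}\bigl|\mu_r-M/\sqrt x\bigr|=o(M).
\end{equation}
Put $B_j=\{r:(r-x)/\sqrt x\in I_j\}$ and
\[
Y_j=\sqrt{J/M}\sum_{r\in B_j}(\hat N_r-\mu_r),\qquad F_B=\tfrac12\bigl\langle Y,((I-\Gamma)^{-1}-I)Y\bigr\rangle\ge0 .
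\]
Then $\rE^\circ F_B\to\frac12\tr\Gamma$ and $\log\rE_{\tilde\sQ}\,e^{-F_B}\to\frac12\log\det(I-\Gamma)$.
\end{lemma}

\begin{proof}
Under $\tilde\sQ$, the vector $Y$ converges in law to a standard normal vector. This proves the second claim. In the Poisson model,
\[
\rE^\circ[Y_iY_j]=1_{\{i=j\}}+o(1)-\frac JM\sum_kP_k(B_i)P_k(B_j),
\]
so it suffices to show that the subtracted term tends to $\Gamma_{ij}$.

Put $z_k=(\lambda_k-x)/\sqrt x$, and let $\varphi$ be the standard normal density. For bounded $z_k$, the law of $(\nu_k-x)/\sqrt x$ is asymptotically normal with mean $z_k$ and variance $1$. By \eqref{flat}, the measures $M^{-1}\sum_k\delta_{z_k}$ are therefore bounded on compact sets. Let $\rho$ be a vague subsequential limit.

Fix $0<\eta<L/2$ and $A>L$, and put $d=\lfloor\eta\sqrt x\rfloor$. Suppose that $\eta\le(r-x)/\sqrt x<L-\eta$, so that $r\pm d\in B$. The identity $P_k(t+1)/P_k(t)=\lambda_k/(t+1)$ gives
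\[
P_k(r)\le\bigl(e^{-\eta(A-L)}+o(1)\bigr)P_k(r\pm d)\qquad\text{if }\pm z_k>A .
\]
Thus the boxes with $|z_k|>A$ contribute at most $(e^{-\eta(A-L)}+o(1))LM$ to the sum of $\mu_r$ over these levels. Letting $A\to\infty$ and then $\eta\to0$, we conclude from \eqref{flat} that $\int\varphi(u-z)\rho(dz)=1$ for almost all $u\in(0,L)$. This determines the two-sided Laplace transform of $e^{-z^2/2}\rho(dz)$ on an interval. Hence $\rho$ is Lebesgue measure.

By \eqref{flat} again, the limit of $M^{-1}\sum_{|z_k|>A}P_k(B)$ is $L-\int_{-A}^A\int_0^L\varphi(u-z)\,du\,dz$, which tends to $0$ as $A\to\infty$. The required convergence now follows from $\int\varphi(u-z)\varphi(v-z)\,dz=g(u-v)$.
\end{proof}

In the Poisson model, retain each box independently with probability $s\in(0,1)$. Let $\chi_k$ indicate that box $k$ is retained, and let $\Phi_s$ be the occupancy counts of the retained boxes. Define
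\[
W_s(r)=\sum_k\frac{1-\chi_k}{1-s}P_k(r),\qquad c_s(r)=\rE^\circ[W_s(r)\mid\Phi_s],\qquad V_s(r)=\frac{\rV^\circ c_s(r)}{\mu_r}.
\]
Note that $\rE^\circ c_s(r)=\mu_r$. Define a symmetric matrix $K_s$ by
\begin{equation}\label{Ks}
\langle u,(I-K_s)u\rangle=\sum_{t\ge0}\frac{\Lambda_t}{1+\Lambda_t}\,\mu_t\rV_{\pi_t}(u),\qquad \Lambda_t=\frac{(1-s)\mu_t}{2\bar p_t},\qquad u\in\mathbb R^N.
\end{equation}
Without the factors $\Lambda_t/(1+\Lambda_t)$, the sum equals $\langle u,(I-K)u\rangle$. Hence $K\le K_s\le I$.

\begin{lemma}\label{Lthin}
We have
\begin{equation}\label{int}
D(\sP^\circ\|\sQ)=\int_0^1\sum_{r\ge0}j_s(r)\,ds,\qquad j_s(r):=\rE^\circ\Bigl[c_s(r)\log\frac{c_s(r)}{\mu_r}\Bigr].
\end{equation}
Moreover, with $P(r)=(P_1(r),\ldots,P_N(r))$,
\begin{equation}\label{var}
V_s(r)\le s\mu_r^{-1}\bigl\langle P(r),K_s(I-sK_s)^{-1}P(r)\bigr\rangle .
\end{equation}
\end{lemma}

\begin{proof}
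Let $\sP_s$ be the law of $\Phi_s$, and $\sQ_s$ the product Poisson law with means $s\mu_r$. Conditionally on the total number of boxes, neither law depends on $s$, and their ratio is bounded. Hence $D(s)=D(\sP_s\|\sQ_s)$ is continuous on $[0,1]$ and smooth on $(0,1)$, with $D(0)=0$.

Let $\Phi_s^{(k)}$ be $\Phi_s$ computed without box $k$, and let $e_r$ be the $r$th unit vector. For a value $\phi$ of $\Phi_s$,
\begin{equation}\label{pap}
\sP_s(\phi)\,c_s(r)=\sum_kP_k(r)\,\rP(\Phi^{(k)}_s=\phi)=s^{-1}(\phi_r+1)\,\sP_s(\phi+e_r).
\end{equation}
The first equality shows that, for a fixed function $f$,
\[
\frac d{ds}\rE^\circ f(\Phi_s)=\sum_r\rE^\circ\bigl[c_s(r)\bigl(f(\Phi_s+e_r)-f(\Phi_s)\bigr)\bigr].
\]
The second equality shows that for $f=\log(\sP_s/\sQ_s)$ the increment is $\log(c_s(r)/\mu_r)$. Both $\partial_s\log\sP_s$ and $\partial_s\log\sQ_s=s^{-1}\sum_r\phi_r-N$ have mean zero under $\sP_s$. Thus $D'(s)=\sum_rj_s(r)$, which proves \eqref{int}.

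For \eqref{var}, let $X_k=\nu_k$ if box $k$ is retained, and $X_k=*$ otherwise. The $X_k$ are independent, and $f=c_s(r)-\mu_r$ is a symmetric function of them. Let $f_k$ and $f_{ik}$ be its Hoeffding components of orders one and two (see \cite{ES}). Then
\[
\rE^\circ[f\mid X_i=x,X_k=y]=f_i(x)+f_k(y)+f_{ik}(x,y),\qquad
\rV^\circ f\ge\sum_k\rE^\circ f_k^2+\sum_{i<k}\rE^\circ f_{ik}^2 .
\]
The conditional expectation is symmetric in $(x,y)$, even though $X_i$ and $X_k$ have different laws. With $d_k(t)=f_k(t)-f_k(*)$, this gives
\[
d_i(t)-d_k(t)=f_{ik}(*,t)-f_{ik}(t,*).
\]
By the Cauchy--Schwarz inequality and $P_i(t)+P_k(t)\le2\bar p_t$,
\begin{align*}
\rE^\circ f_{ik}^2&\ge s(1-s)\sum_t\bigl[P_i(t)f_{ik}(t,*)^2+P_k(t)f_{ik}(*,t)^2\bigr]\\
&\ge s(1-s)\sum_t\frac{P_i(t)P_k(t)}{2\bar p_t}\bigl(d_i(t)-d_k(t)\bigr)^2 .
\end{align*}

Regard $d$ as an element of the $L^2$ space of pairs $(k,t)$ with weights $P_k(t)$. Let $\Pi$ be the orthogonal projection onto functions of $t$. Let $U$ be the isometric embedding of $\mathbb R^N$ as functions of $k$, and let $\Lambda$ be multiplication by $\Lambda_t$. Summing the last inequality over $i<k$ gives the lower bound $s\langle d,\Lambda(I-\Pi)d\rangle$. Also $\sum_k\rE^\circ f_k^2=s\|d\|^2-s^2\|U^*d\|^2$. Therefore
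\begin{equation}\label{low}
\rV^\circ f\ge s\langle d,(A-sUU^*)d\rangle,\qquad A:=I+\Lambda(I-\Pi).
\end{equation}
On the other hand, $\rC^\circ(f,\chi_k)=s(1-s)(U^*d)_k$, so
\[
\rV^\circ f=\rC^\circ(f,W_s(r))=-s\langle UP(r),d\rangle .
\]
The Cauchy--Schwarz inequality and \eqref{low} now yield
\[
\rV^\circ f\le s\bigl\langle P(r),U^*(A-sUU^*)^{-1}UP(r)\bigr\rangle .
\]
Since $A^{-1}=I-\Lambda(1+\Lambda)^{-1}(I-\Pi)$, we have $U^*A^{-1}U=K_s$. A Neumann series then gives $U^*(A-sUU^*)^{-1}U=K_s(I-sK_s)^{-1}$, which proves \eqref{var}.
\end{proof}

\section{Proof of Theorem \ref{T1}}

For bounded $n$, both the entropy and the sum are bounded, so let $n$ be large. Choose $z$ so that the boxes with $\sqrt{\lambda_k}<z$, and also those with $\sqrt{\lambda_k}>z$, have total probability at most $1/2$. Split $\{1,\ldots,n\}$ into
\begin{equation}\label{split}
R_-=\{\sqrt r<z-\log n\},\qquad R_0=\{|\sqrt r-z|\le\log n\},\qquad R_+=\{\sqrt r>z+\log n\}.
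\end{equation}
Then $\omega(R_\pm)\le1/2$. Put $R=R_-\cup R_+$, and use the subscript $R$ for marginals. By Lemma~\ref{Ldep}(b),
\[
H\bigl((\hat N_r)_{r\in R}\bigr)=\rE G_R-D(\sP_R\|\tilde\sQ_R)=\sum_{r\in R}h(\mu_r)-D(\sP_R\|\tilde\sQ_R)+O(n^{1/4}).
\]
Since $\tilde\sQ_R\ge e^{-1/n}\sQ_R$, Lemma~\ref{Lper} gives
\[
0\le D(\sP_R\|\tilde\sQ_R)\le D(\sP\|\sQ)+1/n\le Cn^{1/3}\log(nN).
\]
By Lemma~\ref{Lwin}, restoring the levels in $R_0$ adds at most $Cn^{1/3}\log^2n$ to the entropy, and at most the same amount to $\sum h(\mu_r)$. This proves Theorem~\ref{T1}.

\section{Proof of Theorem \ref{T2}}

Put $\ell=a^{-1/2}n^{1/4}\sqrt{\log n}$. We must show that $H_n=2a\sqrt n-(\gamma+o(1))\ell$.

\subsection*{Proof of the upper bound}

Take any allocation, let $\kappa=a/\sqrt n$, and recall \eqref{split}.

Suppose first that $\omega(R_0)>1/2$. Then $R=\{1\le r\le n:|\sqrt r-z|>3\log n\}$ has $\omega(R)<1/2$, and \eqref{far} gives $\sum_Rr\mu_r\le n/2+1$. Lemmas~\ref{Lh}, \ref{Ldep} and \ref{Lwin} imply
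\begin{equation}\label{deg}
H(\hat q)\le\rE G_R+o(\sqrt n)\le a^2/\kappa+\kappa n/2+o(\sqrt n)=\bigl(\tfrac32a+o(1)\bigr)\sqrt n,
\end{equation}
which is more than enough.

Suppose now that $\omega(R_0)\le1/2$. Lemma~\ref{Ldep}(b) applies to all three sets in \eqref{split}. With $G=G_{\{1,\ldots,n\}}$, it gives, together with \eqref{psi},
\begin{equation}\label{first}
H(\hat q)\le\rE G\le2a\sqrt n-\sum_{r=1}^n\Delta_r(\mu_r)+Cn^{1/4}.
\end{equation}

Fix $L$, $J$ and $\varepsilon\in(0,1)$. Fill the interval $[1/\kappa,\,(1-\varepsilon)\log n/(4\kappa)]$ with consecutive blocks $[x,x+L\sqrt x)$. Across each block, $2\sqrt x$ increases by $L+o(1)$, so there are $(\sqrt{1-\varepsilon}+o(1))\ell/L$ blocks. For each of them put $M=m(\kappa x)\sqrt x$. By Lemma~\ref{Lh}, $M\ge cn^{\varepsilon/4}$, and on the block $m_r<1$ and $m_r\sim M/\sqrt x$ uniformly.

Call a block $B$ \textit{good} if
\[
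\sum_{r\in B}\Delta_r(\mu_r)\le\log n\qquad\text{and}\qquad\omega(B)\le1/\log n .
\]
By \eqref{Delta}, every sequence of good blocks satisfies \eqref{flat}. Lemmas~\ref{Ldep}(a) and~\ref{Lblock} therefore give, uniformly over good blocks and allocations,
\[
\rE F_B+\log\rE_{\tilde\sQ}\,e^{-F_B}\le-\gamma_{L,J}+o(1).
\]
Bound $H(\hat q)$ by the cross-entropy with the probability law proportional to $\exp(-\sum_{B\text{ good}}F_B)\,\tilde\sQ$. Different blocks are independent under $\tilde\sQ$, so
\[
H(\hat q)\le\rE G+\sum_{B\text{ good}}\bigl(\rE F_B+\log\rE_{\tilde\sQ}\,e^{-F_B}\bigr).
\]

A block that violates the first condition contributes more than $\log n\ge\gamma_{L,J}$ to the sum in \eqref{first}. Each box is close to levels in $O(\log n)$ blocks, so only $O(\log^2n)$ blocks violate the second condition. Hence
\[
H(\hat q)\le2a\sqrt n-\bigl(\sqrt{1-\varepsilon}\,\gamma_{L,J}/L+o(1)\bigr)\ell .
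\]
The upper bound follows from \eqref{gam} on letting $\varepsilon\to0$.

\subsection*{Proof of Corollary \ref{C1}}

The hypothesis excludes \eqref{deg}, so \eqref{first} gives $\sum_{r\le n}\Delta_r(\mu_r)=o(\sqrt n)$. By \eqref{Delta}, for $0<u<v$,
\[
n^{-1}\sum_{u\sqrt n<r\le v\sqrt n}r\mu_r\to\int_u^vy\,m(ay)\,dy ,
\]
and $y\,m(ay)$ is a probability density. The probability law $rP_k(r)/n$ on pairs $(k,r)$ has marginals $q_k$ and $r\mu_r/n$. By \eqref{far}, the variables $\lambda_k/\sqrt n$ and $r/\sqrt n$ have the same limit under this law. This is the assertion.

\subsection*{Proof of the lower bound}

For small $\kappa$, put $x_-=\kappa^{-2/5}$ and $x_+=\log(1/\kappa)/(2\kappa)$. The integral $\int_{x_-}^{x_+}\lambda m(\kappa\lambda)\,d\lambda$ is continuous in $\kappa$ and asymptotic to $a^2/\kappa^2$. Choose $\kappa\sim a/\sqrt n$ so that it equals $n-2n^{2/3}$. Then $2\sqrt{x_+}\sim\ell$ and $e^{-\kappa x_+}=\sqrt\kappa$.

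Consider the Poisson model whose loads are all the points $\lambda_k\le x_+$ given by
\[
\int_{x_-}^{\lambda_k}m(\kappa\lambda)\,d\lambda=k,\qquad k=1,2,\ldots,N .
\]
If $f\ge0$ has at most four intervals of monotonicity, integration by parts gives
\begin{equation}\label{quad}
\Bigl|\sum_kf(\lambda_k)-\int_{x_-}^{x_+}f(\lambda)m(\kappa\lambda)\,d\lambda\Bigr|\le5\max_{[x_-,x_+]}f .
\end{equation}
In particular, $\tau=\sum_k\lambda_k$ lies between $n-3n^{2/3}$ and $n-n^{2/3}$, and $N\le n$. Put $M_r=m_r\sqrt r$. For $x_-\le r\le x_+$,
\begin{equation}\label{Mr}
M_r\ge e^{-\kappa r}\sqrt r\ge c\sqrt{\log n}.
\end{equation}

Call $r\in[x_-,x_+]$ \textit{interior} if $\sqrt r$ is at distance at least $\log n$ from both $\sqrt{x_-}$ and $\sqrt{x_+}$. Let
\[
\varepsilon_r=(r^{-1/2}+\kappa r^{1/2})\log n+1/M_r,
\]
which tends to zero uniformly over interior $r$. For such $r$, Lemma~\ref{Lh} gives $m(\kappa\lambda)=m_r(1+O(\varepsilon_r))$ when $|\sqrt\lambda-\sqrt r|\le\log n$. By \eqref{tail}, the other values of $\lambda$ make negligible contributions to the integrals
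\[
\int_0^\infty p_r\,d\lambda=1,\qquad\int_0^\infty(\lambda-r)^2p_r\,d\lambda=r+2,\qquad\int_0^\infty p_rp_t\,d\lambda=\binom{r+t}{r}2^{-r-t-1}.
\]
Apply \eqref{quad} to the three integrands. Uniformly over interior $r$ and $t=r+O(\sqrt r)$, we obtain
\begin{gather}
\mu_r=m_r(1+O(\varepsilon_r)),\qquad \sum_k\pi_r(k)(\lambda_k-r)^2\le Cr,\label{loc1}\\
T(r,t):=\sum_k\pi_r(k)P_k(t)=r^{-1/2}\bigl(g((t-r)/\sqrt r)+o(1)\bigr).\label{loc2}
\end{gather}
In the notation of Theorem~A, $T(r,t)$ is $\rE[p_r(\xi)p_t(\xi)]/\rE[p_r(\xi)]$, with $\xi$ the load of a random box.

We claim that $\sum_{r\ge1}\Delta_r(\mu_r)=O(n^{1/4})$. By \eqref{Delta}, \eqref{Mr} and \eqref{loc1}, the interior levels contribute at most
\[
C\log^4n+C\sum_{x_-\le r\le x_+}(M_r\sqrt r)^{-1}=O(n^{1/4}).
\]
For the other levels, use $\Delta_r(\mu_r)\le\psi(\kappa r)+\kappa r\mu_r$. The terms $\psi(\kappa r)$ sum to $O(x_-\log n+\kappa^{-1/2})$. By \eqref{far}, the terms $\kappa r\mu_r$ sum to at most $o(1)$ plus $\kappa$ times the total load of the boxes close to these levels. At the lower end this is $O(x_-)$, because $\kappa\lambda m(\kappa\lambda)\le1$. At the upper end there are $O(\log^{3/2}n)$ such boxes, each with $\kappa\lambda_k\le\log n$. This proves the claim.

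Lemmas~\ref{Lh} and~\ref{Lcross} now show that the entropy in the Poisson model satisfies
\begin{equation}\label{HP}
H(\Phi)\ge\kappa\tau+a^2/\kappa-O(n^{1/4})-D(\sP^\circ\|\sQ)\ge2a\sqrt n-O(n^{1/4})-D(\sP^\circ\|\sQ),
\end{equation}
where we used $\kappa\tau+a^2/\kappa\ge2a\sqrt\tau$.

To return to $n$ balls, realize $S=\sum_k\nu_k$ as the number of points of a unit Poisson process in $[0,\tau]$. Let $\sigma$ be the $(n+1)$th point of this process. Given $S$, the vector $\Phi$ is independent of $\sigma$, so
\[
H(\Phi)=H(S)+H(\Phi\mid S,\sigma).
\]
Given $\sigma>\tau$, the vector $(\nu_1,\ldots,\nu_N,n-S)$ is multinomial with $n$ trials and probabilities $\lambda_1/\sigma,\ldots,\lambda_N/\sigma,1-\tau/\sigma$. Its occupancy counts, together with $S$, determine $\Phi$. The complementary event is $\{S>n\}$, and $\Phi$ takes at most $2^S$ values given $S$. Thus
\[
H(\Phi)\le H(S)+H_n+\rE^\circ[S1_{\{S>n\}}]\le H_n+C\log n .
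\]
In view of \eqref{HP}, it remains to prove that
\begin{equation}\label{goal}
D(\sP^\circ\|\sQ)\le(\gamma+o(1))\ell .
\end{equation}

\subsection*{Proof of (\ref{goal})}

Let $\mathcal C$ be the set of levels $r\in[x_-,x_+]$ with $\sqrt r$ at distance at least $\log^3n$ from both $\sqrt{x_-}$ and $\sqrt{x_+}$. We have $P_k(r)\le p_r(x_-)$ for $r<x_-$, and $P_k(r)\le p_r(x_+)$ for $r>x_+$. Therefore
\begin{equation}\label{core}
\sum_{r\in\mathcal C}r^{-1/2}\sim\ell,\qquad\sum_{r\notin\mathcal C}\max_kP_k(r)=O(\log^3n).
\end{equation}

\textit{Traces.}
The kernel $T$ is Markov, $\tr K^j=\sum_rT^j(r,r)$, and $T(t,r)\le\max_kP_k(r)$ for all $t$. Fix $j\ge1$ and let $r\in\mathcal C$. By \eqref{loc2}, under $T^{j-1}(r,\cdot)$ the variable $(t-r)/\sqrt r$ is asymptotically centred normal with variance $2(j-1)$. The function $\sqrt r\,T(t,r)$ is bounded by $1$ and converges to $g$ locally uniformly in this variable. Hence $\sqrt r\,T^j(r,r)\to(4\pi j)^{-1/2}$, uniformly on $\mathcal C$. By \eqref{core},
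\begin{equation}\label{trace}
\tr K^j\sim\ell\,(4\pi j)^{-1/2}\ \text{ for fixed }j,\qquad \tr K^j\le\tr K\le C\ell\ \text{ for all }j .
\end{equation}

\textit{Reduction of the integral.}
Since $c_s(r)\le\mu_r/(1-s)$, we have $j_s(r)\le-\mu_r\log(1-s)$. So the range $s>1-n^{-2}$ contributes $o(1)$ to \eqref{int}. From $\log x\le x-1$,
\[
j_s(r)\le V_s(r)\le\frac{\rV^\circ W_s(r)}{\mu_r}\le\frac{\max_kP_k(r)}{1-s}.
\]
By \eqref{core}, the levels outside $\mathcal C$ contribute $O(\log^4n)$ over the remaining range. We may thus assume that $r\in\mathcal C$ and $s\le1-n^{-2}$. Fix $\delta\in(0,1/2)$.

\textit{The range $s\le1-\delta$.}
The variable $W_s(r)$ is a sum of independent non-negative terms whose second moments add up to at most $\bar p_r\mu_r/\delta$. By Jensen's inequality, for $\theta>0$,
\[
\rE^\circ e^{-\theta c_s(r)}\le\rE^\circ e^{-\theta W_s(r)}\le\exp\bigl(-\theta\mu_r+\theta^2\bar p_r\mu_r/(2\delta)\bigr).
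\]
Hence $c_s(r)<(1-\delta)\mu_r$ has probability at most $e^{-c\delta^3M_r}$. The function $x\log(x/\mu)-x+\mu$ is at most $\mu$ for $x\le\mu$, and at most $(x-\mu)^2/(2(1-\delta)\mu)$ for $x\ge(1-\delta)\mu$. Using \eqref{var}, \eqref{Mr} and \eqref{loc1}, we get
\begin{align}
\sum_{r\in\mathcal C}j_s(r)&\le\sum_{r\in\mathcal C}\Bigl(\frac{V_s(r)}{2(1-\delta)}+\frac{2M_r}{\sqrt r}e^{-c\delta^3M_r}\Bigr)\nonumber\\
&\le\frac{s\,\tr[KK_s(I-sK_s)^{-1}]}{2(1-\delta)}+o(\ell).\label{js}
\end{align}

Next we replace $K_s$ by $K$. By \eqref{Ks}, the matrix $K_s-K$ is bounded above by the diagonal matrix with entries $\sum_tP_k(t)/(1+\Lambda_t)$. Hence
\[
\tr[K(K_s-K)]\le\sum_r\sum_k\pi_r(k)P_k(r)\sum_t\frac{P_k(t)}{1+\Lambda_t}=o(\ell).
\]
To see the last estimate, note that interior $t$ have $\Lambda_t\ge c\delta\sqrt{\log n}$, and so contribute $o(\tr K)$. The other $t$ contribute $O(\log^3n)$ for $r\notin\mathcal C$, by \eqref{core}. They contribute a negligible amount for $r\in\mathcal C$, since then no box is close to both $r$ and $t$. Now
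\[
K_s(I-sK_s)^{-1}-K(I-sK)^{-1}=(I-sK_s)^{-1}(K_s-K)(I-sK)^{-1}.
\]
The last factor commutes with $K^{1/2}$, and $(K_s-K)^2\le K_s-K$. By the Cauchy--Schwarz inequality for the Hilbert--Schmidt norm, the replacement changes the trace in \eqref{js} by at most
\[
\delta^{-2}(\tr K)^{1/2}\bigl(\tr[K(K_s-K)]\bigr)^{1/2}=o(\ell).
\]
These estimates are uniform in $s\le1-\delta$. Integrating and using \eqref{trace}, we find
\begin{equation}\label{main}
\int_0^{1-\delta}\sum_{r\in\mathcal C}j_s(r)\,ds\le\frac1{2(1-\delta)}\sum_{j\ge2}\frac{(1-\delta)^j}{j}\tr K^j+o(\ell)\le\frac{\gamma\ell}{1-\delta}+o(\ell).
\end{equation}

\textit{The range $1-\delta<s\le1-n^{-2}$.}
For $u\in\mathbb R^N$, put $v(t)=\sum_k\pi_t(k)u_k$. By \eqref{var} and $K_s\le I$,
\begin{equation}\label{sup}
V_s(r)\le\sup_{u\ne0}\frac{\mu_r\,v(r)^2}{(1-s)\|u\|^2+s\langle u,(I-K_s)u\rangle}.
\end{equation}
Since $\pi_{t+1}(k)$ is proportional to $\lambda_k\pi_t(k)$, we have $v(t+1)-v(t)=\rC_{\pi_t}(u,\lambda)/\rE_{\pi_t}\lambda$. For interior $t$, \eqref{loc1} therefore gives
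\[
(v(t+1)-v(t))^2\le Ct^{-1}\rV_{\pi_t}(u).
\]
Let $1\le L\le\log^2n$ and $w=\lceil L\sqrt r\rceil$. All $t\in[r,r+w]$ are interior, and $\mu_t\sim\mu_r$ uniformly. By the Cauchy--Schwarz inequality,
\[
v(r)^2\le\frac2w\sum_{t=r}^{r+w-1}v(t)^2+2w\sum_{t=r}^{r+w-1}(v(t+1)-v(t))^2 .
\]
Insert this into \eqref{sup}, using $\sum_t\mu_tv(t)^2\le\|u\|^2$, the formula \eqref{Ks}, and $\Lambda_t\ge c(1-s)M_r$ for $t\in[r,r+w]$. The result is
\[
V_s(r)\le\frac C{\sqrt r}\Bigl(\frac1{L(1-s)}+L+\frac L{(1-s)M_r}\Bigr).
\]
Choose $L=\min\{(1-s)^{-1/2},M_r^{1/2},\log^2n\}$ and integrate:
\[
\int_{1-\delta}^{1-n^{-2}}j_s(r)\,ds\le\frac C{\sqrt r}\Bigl(\sqrt\delta+\frac{\log n}{\sqrt{M_r}}+\frac1{\log n}\Bigr).
\]
By \eqref{Mr},
\[
\sum_{r\in\mathcal C}(rM_r)^{-1/2}\le\sum_{1\le r\le x_+}r^{-3/4}e^{\kappa r/2}\le C\kappa^{-1}x_+^{-3/4}e^{\kappa x_+/2}\le Cn^{1/4}(\log n)^{-3/4}.
\]
So this range contributes at most $C\sqrt\delta\,\ell+o(\ell)$ to \eqref{int}, with $C$ independent of $\delta$. Adding \eqref{main}, and letting first $n\to\infty$ and then $\delta\to0$, we obtain \eqref{goal}. Theorem~\ref{T2} is proved.

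\end{document}
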